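# Separating Disjoint Data Automata in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership is NP-complete already for a fixed data automaton. We ask how hard it is to tell which of two fixed automata with disjoint languages accepts a given finite data word. We show that polynomial time suffices for any two data automata, and for any two nested data automata that are both locally prefix-closed or both locally suffix-closed. In particular, a language is in P whenever data automata recognise both it and its complement. The algorithm combines linear programming with linear equations over the integers. Its correctness for data automata rests on a Kosaraju–Lambert–Mayr decomposition of fractional runs. All remaining combinations, that is, two or more layers of data without a common closure property, are as hard to separate as arbitrary disjoint NP sets.

## 1 Introduction

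Data automata (DA) [3] are a standard tool for deciding logics on data words. A transducer relabels the word, and a finite automaton then checks the labels at the occurrences of each data value. Decker, Habermehl, Leucker and Thoma [9] extended the model to nested data automata with $k$ layers of data ($k$-NDA). They identified two subclasses with decidable emptiness over finite words, the locally prefix-closed automata (pNDA) and the locally suffix-closed ones (sNDA). These reflect navigation along data values into the past and into the future, respectively.

All of these models recognise NP-complete languages. The automata obtained from temporal formulae are special in two ways. Their languages are easy to test, and negating the formula yields an automaton for the complement. We ask whether the second property explains the first. More generally, if two automata have disjoint languages, can we tell efficiently which of them accepts a given word?

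**Contributions.** We answer this question over finite words for every number of layers and every combination of prefix-closed, suffix-closed and unrestricted automata.

| The two automata | $k=1$ | $k\ge2$ |
|---|---|---|
| both prefix-closed or both suffix-closed | separable in P | separable in P |
| any other combination | separable in P | as hard as disjoint NP pairs |

The automata are fixed and the word is the input. The degree of the polynomial depends on the automata, and we do not estimate it.

The positive entries come from one algorithm. It looks for a *pseudo-run*, a relaxation of an accepting run that has a level $K$ as parameter. An automaton may have pseudo-runs on words that it rejects. Our main theorem says that a DA, pNDA or sNDA with pseudo-runs of every level accepts *some* word. We apply this to the product of the two automata.

As consequences, complementable DA and boundedly ambiguous DA recognise only languages in P, and the logic BD-LTL has polynomial-time interpolants with respect to propositions.

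**Related Work.** NP-completeness of membership for DA is due to Björklund and Schwentick [2]. Known classes of complementable DA languages include those of data walking automata [16], of fragments of the $\mu$-calculus [6], and of deterministic weak class memory automata, which also have a nested version [7]. Each of these is tractable by its definition. We know of no earlier polynomial bound for all complementable DA languages.

Two results are closest to ours. Klin, Lasota and Toruńczyk [13] show that if a language and its complement are recognised by register automata without guessing, then the language is deterministic. Czerwiński et al. [8] separate disjoint languages of finitely branching well-structured systems over a finite alphabet by regular languages. Section 4 borrows their use of the well-quasi-order on the product system. This argument is not available for DA, whose emptiness problem amounts to Petri net reachability.

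Pseudo-runs combine the Sherali–Adams hierarchy [20] with integer equations, following algorithms for constraint satisfaction [4, 5, 18]. Multiplying two relaxed solutions is a known route to feasible interpolation [10]. Section 5 follows the decomposition of Mayr, Kosaraju and Lambert [17, 14, 15] and uses Karp–Miller acceleration [12]. What is new is that a pseudo-run survives this decomposition, although it determines no counter values. The use of nested data as counters in Section 6 goes back to [1].

**Example.** Let a word be divided into blocks by its letters. If blocks are clauses and data values are variables, a prefix-closed DA can check satisfiability. It writes a truth value at every position and verifies that all occurrences of a variable agree.

If blocks are linear equations modulo 2, solvability is checked in the same way. Now a DA can also check unsolvability. It selects equations whose right-hand sides sum to 1 and in which every variable occurs an even number of times.

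Finally, let each block be a job listing the machines that can run it. A DA can guess an assignment of distinct machines to all jobs. Another DA can guess a set of jobs that violates Hall's condition, together with a matching of all their machines into a proper subset of these jobs.

Thus our theorem covers both linear equations and bipartite matching. In each case tractability follows from the mere existence of the second automaton.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$ and $\mathbb N_\omega=\mathbb N\cup\{\omega\}$, where $\omega$ exceeds all integers and is unchanged by adding them. Vectors are ordered componentwise, and $u<u'$ means $u\le u'$ and $u\ne u'$. Unit vectors are written $\mathbf 1_c$. Graphs are finite, directed and may have parallel edges.

**Data Words.** A *data word* with $k$ layers is a finite non-empty sequence over $\Sigma\times\Delta^k$, where $\Sigma$ is finite and $\Delta$ is infinite. For $0\le j\le k$, a *class of layer $j$* is a maximal set of positions that agree on the first $j$ data values. We distinguish classes of different layers, so the classes form a tree whose root is the only class of layer 0. Two languages are *P-separable* if some language in P contains the first and is disjoint from the second.

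**Nested Data Automata.** A $k$-NDA $\mathcal D=(\mathcal B_0,\mathcal B_1,\dots,\mathcal B_k)$ consists of a letter-to-letter transducer $\mathcal B_0$, the *base automaton*, and finite *class automata* $\mathcal B_1,\dots,\mathcal B_k$ over its output alphabet. A *move* is a tuple $(t_0,\dots,t_k)$ of transitions of these automata in which $t_1,\dots,t_k$ read the output of $t_0$.

An *accepting run* assigns to each position a move that reads its letter. On every class of layer $j$, the transitions $t_j$ must form a path of $\mathcal B_j$ from an initial to a final state. This is a conjunction of constraints on one or two positions each. The accepted language is $\mathcal L(\mathcal D)$.

A DA is a 1-NDA. In a pNDA all states of the class automata are final, and in an sNDA they are all initial. Each of these models is closed under intersection, by the componentwise product $\mathcal D_1\times\mathcal D_2$. Each is also closed under union, by the disjoint union with disjoint output alphabets.

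## 3 Pseudo-runs

Consider a system of constraints on positions $[n]$, with values in a finite set, in which every constraint involves at most two positions. An *assignment* is a partial map $h$ from positions to values, and $|h|$ is the size of its domain. It is *consistent* if it satisfies all constraints within its domain.

A *weighting of level $K$* is a rational-valued function $\mu$ on the assignments of size at most $K$ such that
$$\mu(h)=\sum_t\mu(h\cup\{i\mapsto t\})\qquad\text{whenever }|h|<K\text{ and }i\notin\operatorname{dom}h.\tag{1}$$
It is *normalised* if $\mu(\emptyset)=1$. It is a weighting *on* a set $H$ if it vanishes outside $H$.

**Definition 1 (Pseudo-run).** Let $K\ge2$. A *$K$-pseudo-solution* is a set $H\ni\emptyset$ of consistent assignments of size at most $K$ with the following property. For every $h\in H$ there are a non-negative weighting and an integer weighting, both of level $K$ and on $H$, that take the value 1 at $h$. A *$K$-pseudo-run* of $\mathcal D$ on $w$ is a $K$-pseudo-solution of the constraints for an accepting run.

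The restrictions of a solution form pseudo-solutions of every level. The level of a pseudo-solution can be lowered by discarding its larger members.

**Lemma 1.** *Let $K\ge 2$.*

1. *A $K$-pseudo-solution $H$ is the support of a non-negative weighting. It is closed under restriction, and every member of size less than $K$ extends within $H$ to any further position.*
2. *For $h\in H$ with $|h|\le K-2$, the set $H|h=\{g:|g|\le K-|h|,\ g\cup h\in H\}$ is a $(K-|h|)$-pseudo-solution contained in $H$.*
3. *For fixed $K$, the existence of a $K$-pseudo-solution is decidable in polynomial time.*

*Proof.* For the first claim, add up the non-negative weightings of all members and use (1).

For the second, put $\mu_h(g)=\mu(g\cup h)$, read as 0 if $g$ and $h$ conflict. If $\mu$ is a weighting on $H$, then $\mu_h$ is one on $H|h$. The weightings for $g\cup h$ thus provide those for $g$.

For the third, start with all consistent assignments of size at most $K$, of which there are polynomially many. Repeatedly delete an assignment for which one of the two weightings does not exist on the current set. Each test is a linear program or a system of linear equations over $\mathbb Z$, and takes polynomial time [19]. No member of a pseudo-solution is ever deleted. If $\emptyset$ survives, the remaining set is a pseudo-solution. ∎

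Passing to $H|h$ is called *conditioning* on $h$.

An *event* $\varphi$ is a property of the values at a set $J$ of at most $K$ positions. Its weight $\mu[\varphi]$ is the sum of $\mu(h)$ over all $h$ with domain $J$ that satisfy it. It is *possible* if some such $h$ lies in $H$, and *certain* if its negation is impossible. Enlarging $J$ within the level changes none of these notions. Impossible events have weight 0 under every weighting on $H$, and they stay impossible under conditioning.

**Lemma 2 (Product).** *If $\mathcal D_1$ and $\mathcal D_2$ have $K$-pseudo-runs on $w$, then so does $\mathcal D_1\times\mathcal D_2$.*

*Proof.* A consistent assignment for the product is a pair $(h_1,h_2)$ of consistent assignments with the same domain. Take all such pairs of members of the two pseudo-runs. For weightings $\mu_1,\mu_2$ on these, the function $\mu_1(h_1)\mu_2(h_2)$ satisfies (1). Products preserve non-negativity, integrality and the value 1. ∎

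Sections 4 and 5 prove the following.

**Theorem 1 (Refutation).** *Let $\mathcal D$ be a DA, a pNDA or an sNDA with $\mathcal L(\mathcal D)=\emptyset$. There is a $K$ such that $\mathcal D$ has no $K$-pseudo-run on any data word.*

Given two automata with disjoint languages, take such a $K$ for their product. Consider the set of words on which the first automaton has a $K$-pseudo-run. This set contains the first language, is in P by Lemma 1, and avoids the second language by Lemma 2. Hence we obtain our main result.

**Theorem 2 (Separation).** *Let $\mathcal D_1$ and $\mathcal D_2$ be two DA, two $k$-pNDA or two $k$-sNDA. If their languages are disjoint, then they are P-separable.*

## 4 Pseudo-runs of pNDA and sNDA

Reversing words and automata exchanges pNDA and sNDA and preserves pseudo-runs. So let $\mathcal D$ be a $k$-pNDA. We use a version of the nested multi-counter system of [9].

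A *configuration* is a finite unordered tree of height at most $k$ whose nodes at depth $j$ carry states of $\mathcal B_j$. A move $(t_0,\dots,t_k)$ applies to a path from the root to depth $l$ if the path carries the sources of $t_0,\dots,t_l$ and the sources of $t_{l+1},\dots,t_k$ are initial. It prolongs the path to depth $k$ by new nodes and labels it with the targets of $t_0,\dots,t_k$.

Write $c\preceq c'$ if $c$ arises from $c'$ by deleting subtrees. This is a well-quasi-order by Higman's lemma, applied $k$ times, and moves are monotone. Hence the set $U$ of configurations that can reach one with a final state at the root is upward closed and has finitely many minimal elements. Let $s$ bound their numbers of nodes, and put $K=s+k+1$.

Suppose that $H$ is a $K$-pseudo-run on a word of length $n$. We say that $h\in H$ *shows* $c$ at time $\tau$ if the following hold.

- The nodes of $c$ form a subtree, containing the root, of the tree of classes that meet $[\tau]$.
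- The last position in $[\tau]$ of each of these classes is in $\operatorname{dom}h$, and the node carries the state that its automaton enters there.

We claim that for every $\tau\in[n]$ some member of $H$ shows an element of $U$. For $\tau=n$, any member defined at $n$ shows a root with a final state.

Now let $h$ show $c\in U$ at time $\tau>1$. We may assume that $c$ is minimal and $|h|\le s$. Because of the root, $\tau\in\operatorname{dom}h$. Extend $h$ within $H$ to the at most $k+1$ predecessors of $\tau$ in its classes. Take the classes in $c$ and the classes containing $\tau$, and keep those that meet $[\tau-1]$. On these, the extension shows a configuration $c^-$ at time $\tau-1$. By consistency, the move $h(\tau)$ applies to $c^-$ along the classes containing $\tau$, and the result is $\succeq c$. So $c^-\in U$, which proves the claim.

For $\tau=1$ the same step gives a move into $U$ from a single root carrying an initial state. Thus a non-empty sequence of moves leads from that root to a configuration with a final root state. Giving every created node a fresh data value turns this sequence into a run on a data word. The run is accepting because all class states are final. This proves Theorem 1 for pNDA and sNDA.

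## 5 Pseudo-runs of Data Automata

Let $\mathcal D$ be a DA that has, for every $K$, a $K$-pseudo-run on some word. In the rest of this section we show that $\mathcal L(\mathcal D)\neq\emptyset$.

### 5.1 Schemes

Let $S$ be the set of class states, and call $C=S\times\{0,1\}$ the set of *colours*. The graph $G_{\mathcal D}$ has the base states as vertices. Consider a move that takes the base automaton from $q$ to $q'$ and the class automaton from $s$ to $s'$. It contributes an edge $e$ from $q$ to $q'$ for every choice of

- $\mathrm{in}(e)\in\{s\}\times\{0,1\}$, or $\mathrm{in}(e)=\bot$ provided $s$ is initial, and
- $\mathrm{out}(e)\in\{s'\}\times\{0,1\}$, or $\mathrm{out}(e)=\bot$ provided $s'$ is final,

such that $\mathrm{in}(e)$ and $\mathrm{out}(e)$ are not the same colour. The *effect* of $e$ is $\delta(e)=\mathbf 1_{\mathrm{out}(e)}-\mathbf 1_{\mathrm{in}(e)}\in\mathbb Z^C$, with $\mathbf 1_\bot=0$. Effects add up along paths.

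A non-empty path from an initial to a final state is *balanced* if its effect is 0 and all its prefixes have non-negative effect. Such a path yields an accepted word, as in [3]. Keep a pool of data values for each colour. An edge $e$ reads a value from pool $\mathrm{in}(e)$ and moves it to pool $\mathrm{out}(e)$, where $\bot$ means taking a fresh value or discarding the value.

**Definition 2 (Scheme).** A *scheme* is a sequence
$$\xi=(x_0,G_0,y_0)\;b_1\;(x_1,G_1,y_1)\cdots b_m\;(x_m,G_m,y_m).$$
In each *component* $(x_j,G_j,y_j)$, the graph $G_j$ has an entry and an exit vertex, and $x_j,y_j\in\mathbb N_\omega^C$. The graphs are disjoint. The *bridge* $b_j$ is an edge from the exit of $G_{j-1}$ to the entry of $G_j$. The scheme comes with a graph homomorphism into $G_{\mathcal D}$ that maps the first entry to an initial state and the last exit to a final state. Edges inherit $\mathrm{in}$, $\mathrm{out}$ and $\delta$ from their images.

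A colour $c$ is *stored* in a component $(x,G,y)$ if there is a map $\mathrm{val}_c$ from its vertices to $\mathbb N$ that equals $x(c)$ at the entry, equals $y(c)$ at the exit, and changes by $\delta(e)(c)$ along every edge $e$.

The *rank* of a component is the lexicographically ordered triple consisting of its numbers of unstored colours, of edges, and of occurrences of $\omega$ in $x$ and $y$. The rank of a scheme is the multiset of the ranks of its components. We use the well-founded multiset order, in which replacing an element by finitely many smaller ones is a decrease.

**Pseudo-runs of Schemes.** A *layout* consists of a length $n\ge1$, positions $p_1<\dots<p_m$, and a set of *arcs* $(i,i')$ with $1\le i<i'\le n$. No two arcs have the same left end or the same right end. An arc $(i,i')$ is *open* at time $\tau$ if $i\le\tau<i'$. With $p_0=0$ and $p_{m+1}=n+1$, component $j$ *starts* at time $p_j$ and *ends* at time $p_{j+1}-1$.

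A layout defines the following constraints, whose values are the edges of $\xi$.

- Position $p_j$ carries $b_j$, and positions strictly between $p_j$ and $p_{j+1}$ carry edges of $G_j$.
- Each edge starts where the previous one ends. The first starts at the entry of $G_0$, and the last ends at the exit of $G_m$.
- We have $\mathrm{out}\ne\bot$ exactly at left ends of arcs and $\mathrm{in}\ne\bot$ exactly at right ends. The two colours at the ends of an arc agree.

The colour of an arc is read at its left end. The *vertex at time $\tau$* is the target of the edge at position $\tau$, or the entry of $G_0$ if $\tau=0$.

In a pseudo-solution, a colour $c$ is *pinned to $r$* at time $\tau$ if $r$ of the open arcs certainly have colour $c$ and no other open arc can possibly have it. A *$K$-pseudo-run of $\xi$* is a $K$-pseudo-solution for some layout in which $c$ is pinned to $x_j(c)$ at the start of component $j$ and to $y_j(c)$ at its end, whenever these values are finite. Conditioning preserves pinning.

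A scheme is *viable* if it has pseudo-runs of every level. Our constructions turn a $K$-pseudo-run into a $K'$-pseudo-run of one of finitely many schemes, where $K'$ tends to infinity with $K$. One of these schemes is then viable, and we use this without further comment.

A viable scheme exists. Given a pseudo-run of $\mathcal D$ on a word, join consecutive positions of each class by arcs, and give these arcs the bits 0 and 1 alternately. At each position this renames the consistent moves injectively as edges of $G_{\mathcal D}$. Conditioning on the first and last positions fixes an entry and an exit. We obtain a pseudo-run of a one-component scheme on $G_{\mathcal D}$ whose two vectors are everywhere $\omega$.

**The Characteristic System.** The *characteristic system* of $\xi$ has an unknown $z_e$ for each edge of each $G_j$, and vectors of unknowns $X_j,Y_j$ indexed by $C$. Its equations are
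$$\sum_{e\in G_j}z_e(\mathbf 1_{\mathrm{tgt}\,e}-\mathbf 1_{\mathrm{src}\,e})=\mathbf 1_{\mathrm{exit}\,G_j}-\mathbf 1_{\mathrm{entry}\,G_j},\qquad Y_j=X_j+\sum_{e\in G_j}z_e\delta(e),$$
$$X_j=Y_{j-1}+\delta(b_j),\qquad X_0=Y_m=0,$$
together with $X_j(c)=x_j(c)$ and $Y_j(c)=y_j(c)$ whenever the right-hand side is finite. The *free* unknowns are the $z_e$ and those that correspond to an $\omega$.

**Lemma 3.** *Let $\mu$ be a normalised weighting of level at least 2 on a pseudo-run of $\xi$. Put*
$$z_e=\sum_i\mu[i\mapsto e],\qquad N_\tau(c)=\sum_{\alpha\text{ open at }\tau}\mu[\alpha\text{ has colour }c].$$
*With $X_j=N_{p_j}$ and $Y_j=N_{p_{j+1}-1}$, this solves the characteristic system. If a component stores $c$, and the vertex at one of its times $\tau$ is certainly $v$, then $N_\tau(c)=\mathrm{val}_c(v)$.*

*Proof.* Let $V_\tau(v)$ be the weight of the event that the vertex at time $\tau$ is $v$. The constraints on arcs and on adjacent positions give
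$$N_\tau-N_{\tau-1}=\sum_e\mu[\tau\mapsto e]\,\delta(e),\qquad V_\tau-V_{\tau-1}=\sum_e\mu[\tau\mapsto e]\,(\mathbf 1_{\mathrm{tgt}\,e}-\mathbf 1_{\mathrm{src}\,e}).$$
Sum these identities over each component and apply the first to each bridge. The remaining equations hold by pinning and because no arc is open at times 0 and $n$. The identities also show that $N_\tau(c)-\sum_vV_\tau(v)\mathrm{val}_c(v)$ is constant throughout a component that stores $c$. It is 0 at the start. ∎

**Lemma 4 (Fixing).** *Let $H$ be a $K$-pseudo-solution, and for each $i\in J$ let $\varphi_i$ be an event on position $i$. Let $B\in\mathbb N$ with $K\ge B+3$. Suppose that $\sum_i\mu[\varphi_i]\le B$ for all non-negative normalised weightings $\mu$ of level 2 on $H$. Then we can condition on at most $B$ positions so that at most $B$ of the $\varphi_i$ are certain and all others are impossible.*

*Proof.* Consider the $h\in H$ with $\operatorname{dom}h\subseteq J$ that satisfy $\varphi_i$ for all $i\in\operatorname{dom}h$. If one had size $B+1$, we could take $\mu\ge0$ with $\mu(h)=1$, and $\mu_h$ would violate the bound. So all have size at most $B$. Condition on a maximal one. ∎

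### 5.2 Unfolding Bounded Colours

The classical decomposition moves bounded counters into the control state. This step is delicate for pseudo-runs. The number of open arcs of a colour depends on unboundedly many positions, so it is not an event. We show that a bounded set of arcs can take its place.

Fix a component $(x,G,y)$. A *configuration* is now a pair $(v,u)$ of a vertex and a vector in $\mathbb N_\omega^C$. Configurations are comparable only if their vertices agree. An edge $e$ from $v$ to $v'$ gives a *step* to $(v',u+\delta(e))$ if this vector is non-negative. A configuration is *saturated* if it cannot reach a strictly larger one.

Let $\gamma_0=(\mathrm{entry}\,G,x)$. Let $Z$ be the set of configurations that are reachable from $\gamma_0$ and can reach it. We view $Z$ as a graph with entry $\gamma_0$, whose edges are the steps $(\gamma,e)$ within $Z$.

**Lemma 5 (Unfolding).** *Let $(x,G,y)$ be a component of a viable scheme, and let $\gamma_0$ be saturated. Then $Z$ is finite. Moreover, for some exit $(v,u)\in Z$, one of the following replacements of the component gives a viable scheme:*

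1. *$(x,Z,u)$, where $v$ is the exit of $G$;*
2. *$(x,Z,u)\;e\;(u+\delta(e),G,y)$, where $e$ gives a step from $(v,u)$ that leaves $Z$, and the new entry of $G$ is the target of $e$.*

*Proof.* Let $I=\{c:x(c)\ne\omega\}$. All configurations in this proof are finite exactly on $I$. Let $U$ be the upward closed set of configurations that can reach a configuration strictly above an element of $Z$.

We have $\gamma_0\notin U$. Indeed, if $\gamma_0$ reached $\gamma+d$ with $\gamma\in Z$ and $d>0$, it would also reach $\gamma_0+d$. In particular, $Z$ is an antichain. By Dickson's lemma, $Z$ and the set of minimal elements of $U$ are finite. Choose $s$ larger than the sum of the finite coordinates of each element of these two sets.

Let $\ell\ge2$ and $K=(2\ell+1)(s+1)$. Let $H$ be a $K$-pseudo-run in which the component starts at time $a$ and ends at time $b$. We construct an $\ell$-pseudo-run of one of the finitely many replacements.

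*Views and snapshots.* A *view* at time $\tau\in[a,b]$ is a pair $(v,f)$ of a vertex and a partial map $f$ from the open arcs to $I$. Its configuration consists of $v$ and the numbers $|f^{-1}(c)|$ for $c\in I$. We identify the view with the event that the vertex at time $\tau$ is $v$ and the arcs in $\operatorname{dom}f$ have the colours given by $f$. A *snapshot* is a view whose configuration lies in $Z$. It involves at most $s$ positions.

**(V1)** *No view with configuration in $U$ is possible.*

We use induction on $\tau$. At time $a$, pinning implies that a possible view has a configuration $\le\gamma_0$, and $\gamma_0\notin U$.

Suppose that a view $(v',f')$ with configuration in $U$ is possible at time $\tau>a$. By dropping arcs, we may assume that its configuration is minimal in $U$. Take a member of $H$ satisfying it, with edge $e$ at position $\tau$. Extend this member to position $\tau-1$ and to the left end of the arc ending at $\tau$, where these exist. Obtain $f$ from $f'$ by removing the arc starting at $\tau$ and, if $\mathrm{in}(e)\in I$, adding the arc ending at $\tau$ with that colour.

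The view $(\mathrm{src}\,e,f)$ is possible at time $\tau-1$. From its configuration, $e$ leads to one at least as large as that of $(v',f')$. So its configuration is in $U$, contrary to the induction hypothesis.

**(V2)** *Two different snapshots at the same time are not jointly possible.*

Otherwise their union would be a possible view strictly above one of them, contradicting (V1).

*Moving a snapshot.* Let $\sigma=(v,f)$ be a snapshot at time $\tau-1$ such that $\sigma\wedge(\tau\mapsto e)$ is possible. By (V1), $\operatorname{dom}f$ contains an arc ending at $\tau$ exactly if $\mathrm{in}(e)\in I$.

Define a view $\sigma e$ at time $\tau$ as follows. Its vertex is $\mathrm{tgt}\,e$. Remove from $f$ the arc ending at $\tau$ and, if $\mathrm{out}(e)\in I$, add the arc starting at $\tau$ with that colour. The configuration of $\sigma e$ arises from that of $\sigma$ by the step $e$. The pair $(\sigma e,e)$ determines $\sigma$, and on consistent assignments
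$$\sigma\wedge(\tau\mapsto e)\iff\sigma e\wedge(\tau\mapsto e).\tag{2}$$
Call $(\sigma,e)$ an *escape* at $\tau$ if $\sigma e$ is not a snapshot. Let $b'\in[a,b]$ be maximal such that there is no escape at any position in $(a,b']$.

**(V3)** *Let $\tau\in[a,b']$, let $\varphi$ be an event on $r$ positions, and let $\mu$ be any weighting on $H$ of level at least $r+s+1$. Then $\mu[\varphi]=\sum_\sigma\mu[\varphi\wedge\sigma]$, where $\sigma$ ranges over the snapshots at time $\tau$.*

Again we use induction on $\tau$. At time $a$ the pinned arcs form a certain snapshot with configuration $\gamma_0$. All other snapshots are impossible by (V2).

For $\tau>a$, consider the map $(\sigma,e)\mapsto(\sigma e,e)$. It injects the jointly possible pairs of a snapshot at time $\tau-1$ and an edge at position $\tau$ into the jointly possible pairs of a snapshot at time $\tau$ and an edge at position $\tau$.

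This map is onto. Given such a pair $(\sigma',e)$, apply the induction hypothesis to the event $\sigma'\wedge(\tau\mapsto e)$ and a non-negative weighting with support $H$. We obtain a snapshot $\sigma$ at time $\tau-1$ that is jointly possible with this event. Then $\sigma e=\sigma'$ by (V2).

The induction hypothesis and (2) now give
$$\mu[\varphi]=\sum_{\sigma,e}\mu[\varphi\wedge\sigma\wedge(\tau\mapsto e)]=\sum_{\sigma',e}\mu[\varphi\wedge\sigma'\wedge(\tau\mapsto e)]=\sum_{\sigma'}\mu[\varphi\wedge\sigma'].$$

*The new scheme.* If $b'=b$, choose a possible snapshot $\sigma^*$ at time $b$, which exists by (V3). Otherwise choose an escape $(\sigma^*,e^*)$ at $b'+1$. Condition on at most $s+1$ positions to make the chosen event certain. Call the result $H^*$. Its level is at least $2\ell(s+1)$.

Let $\xi'$ be given by replacement 1 or 2, respectively, with the configuration of $\sigma^*$ as the exit of $Z$. We keep the arcs. The component $Z$ occupies the positions in $(a,b']$, and in case 2 the bridge $e^*$ occupies position $b'+1$.

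*The new pseudo-run.* Let $g$ be an assignment for $\xi'$ with $|g|\le\ell$ that uses the prescribed component or bridge at each position. Let $\bar g$ be the underlying assignment for the old scheme. Define $\Phi(g)$ as the set of all events
$$\bar g\wedge\bigwedge_{i\in\operatorname{dom}g\,\cap\,(a,b']}\sigma_i,$$
where $\sigma_i$ is a snapshot at time $i-1$ whose configuration is the source of $g(i)$. For all other $g$, let $\Phi(g)=\emptyset$. Each event in $\Phi(g)$ involves at most $|g|(s+1)$ positions, and by (V2) no two of them are jointly possible. Put
$$H'=\{g:\text{some event in }\Phi(g)\text{ is possible in }H^*\}.$$

The members of $H'$ are consistent. Only adjacency inside $Z$ and at its two ends needs checking. For consecutive positions in $Z$, (V2) gives $\sigma_i\,\bar g(i)=\sigma_{i+1}$. At the two ends, apply (V2) to the certain snapshots at times $a$ and $b'$.

All old pinning conditions persist. By (V1), the colours in $I$ are pinned at time $b'$ by $\sigma^*$, and in case 2 at time $b'+1$ by $\sigma^*e^*$.

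It remains to provide weightings. For a weighting $\mu$ on $H^*$ of level at least $\ell(s+1)$, define
$$\mu'(g)=\sum_{\varphi\in\Phi(g)}\mu[\varphi].$$
This function vanishes outside $H'$. It satisfies (1) at positions in $(a,b']$ by (V3) and the absence of escapes. At all other positions it inherits (1) from $\mu$.

Given $g\in H'$, choose $h\in H^*$ with $|h|\le\ell(s+1)$ that satisfies some $\varphi\in\Phi(g)$. Take a non-negative, respectively integer, weighting $\mu$ on $H^*$ with $\mu(h)=1$. Then $\mu_h$ has level at least $\ell(s+1)$. It gives weight 1 to $\varphi$ and weight 0 to the other events in $\Phi(g)$. Hence $(\mu_h)'$ is non-negative, respectively integer, and takes the value 1 at $g$. ∎

### 5.3 From Viable Schemes to Runs

An *up-cycle* of a component $(x,G,y)$ is a possibly empty cycle at the entry that can be executed from $(\mathrm{entry}\,G,x)$ and has positive effect on every unstored colour $c$ with $x(c)$ finite. A *down-cycle* is a cycle whose reversal is an up-cycle of the reversed component. Reversal turns all edges round and exchanges $\mathrm{in}$ with $\mathrm{out}$, entry with exit, and $x$ with $y$.

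Consider the following properties of a scheme.

- **(P1)** Every edge of each $G_j$ lies on a path from its entry to its exit.
- **(P2)** The characteristic system has an integer solution, and every free unknown is unbounded on its non-negative rational solutions.
- **(P3)** Every component has an up-cycle and a down-cycle.

Under (P2), adding up recession directions of the solution polyhedron gives a non-negative integer solution of the homogeneous system that is positive at all free unknowns. In particular, every edge of $G_j$ lies on a cycle. Together with (P1), this makes $G_j$ strongly connected apart from isolated vertices.

The next lemma is Kosaraju's sufficient condition [14, 15]. Appendix A proves it in our notation.

**Lemma 6.** *If a scheme with at least one edge or bridge satisfies (P1)–(P3), then $G_{\mathcal D}$ has a balanced path.*

**Lemma 7.** *A viable scheme of minimal rank satisfies (P1)–(P3).*

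*Proof.* **(P1).** By Lemma 1, an edge that is possible at some position can be continued, one position at a time, back to the entry and on to the exit of its component. So an edge violating (P1) is never possible. Deleting it preserves viability and lowers the rank.

**(P2).** Lemma 3, applied to a normalised integer weighting, gives an integer solution. Suppose that a free unknown is at most $B$ in all non-negative rational solutions. By Lemma 3, the corresponding sum of weights satisfies the hypothesis of Lemma 4.

If the unknown is $X_j(c)$ or $Y_j(c)$, Lemma 4 pins $c$ to some $r\le B$ at the relevant time. Replacing that $\omega$ by $r$ gives a viable scheme of smaller rank.

If the unknown is $z_e$ with $e$ in $G_j$, Lemma 4 makes $e$ certain at $r\le B$ positions and impossible elsewhere. Replace $G_j$ by $r+1$ copies of $G_j-e$, joined by copies of $e$ as bridges at these positions. Keep $x_j$ and $y_j$ at the outer ends.

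At each new boundary the vertex $v$ is certain. For every colour $c$ stored in the old component, Lemmas 3 and 4 let us pin $c$ to $\mathrm{val}_c(v)$ there. Use these values in the new boundary vectors, and $\omega$ for the other colours. The total number of conditioned positions is bounded independently of $K$. Each new component stores all previously stored colours and has fewer edges. So we again obtain a viable scheme of smaller rank.

**(P3).** All definitions are symmetric under reversal, so suppose that a component $(x,G,y)$ has no up-cycle. Let $R$ be its set of stored colours, and let $\gamma_0=(\mathrm{entry}\,G,x)$.

If $(v,u)$ reaches some $(v,u')$ with $u'>u$, we may *accelerate* $(v,u)$ by setting the increased coordinates to $\omega$. After at most $|C|$ accelerations a configuration is saturated.

Let $(v,u)$ be obtained from $\gamma_0$ by steps and accelerations. We claim that the set of its finite coordinates strictly contains $R$. Cycles have effect 0 on $R$, so $u(c)=\mathrm{val}_c(v)$ for $c\in R$. Further, for every $M$, steps alone lead from $\gamma_0$ to some $(v,u')$ such that $u'\ge u$ on the finite coordinates of $u$ and $u'\ge M$ on the others. This follows by induction, replacing an acceleration by many repetitions of its cycle. If $u$ were $\omega$ everywhere outside $R$, we could choose $M$ large and return to the entry by strong connectivity. This would give an up-cycle, so the claim holds.

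Now repeat the following round. Accelerate the entry configuration of the current copy of $G$ until it is saturated, changing the start vector accordingly. This only removes pinning conditions, so the scheme stays viable. Then apply Lemma 5. Stop in case 1, and in case 2 continue with the new copy of $G$.

The process terminates. Otherwise we obtain infinitely many saturated entry configurations, and from some point on no acceleration takes place. From then on, each of them reaches all later ones. They are pairwise different, because each round leaves a strongly connected component of the graph of configurations. By Dickson's lemma one of them reaches a strictly larger one, contradicting saturation.

We end with a viable scheme in which $(x,G,y)$ has been replaced by finitely many components built on graphs $Z$. Each of them stores all colours that are finite in its entry configuration. By the claim, each stores more colours than $R$. The rank has decreased, a contradiction. ∎

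A viable scheme has at least one edge or bridge, since layouts are non-empty. By Lemmas 6 and 7, $G_{\mathcal D}$ has a balanced path. Hence $\mathcal L(\mathcal D)\ne\emptyset$, which completes the proof of Theorem 1.

## 6 Mixing Prefix and Suffix Closure

With one layer, Theorem 2 also separates a prefix-closed automaton from a suffix-closed one. With two layers, the two kinds of automata together can verify that a word encodes a grid.

**Theorem 3 (Hardness).** *Let $L_1,L_2\subseteq\{0,1\}^*$ be disjoint languages in NP. There are a 2-pNDA $\mathcal D_1$ and a 2-sNDA $\mathcal D_2$ with disjoint languages, and a polynomial-time map $x\mapsto w_x$, such that $x\in L_i$ iff $w_x\in\mathcal L(\mathcal D_i)$ for $i=1,2$. If $L_1$ and $L_2$ are complementary, then so are $\mathcal L(\mathcal D_1)$ and $\mathcal L(\mathcal D_2)$.*

**Encoding Grids.** We list the cells of a grid row by row. A cell has *ports* $\mathsf W,\mathsf E,\mathsf N,\mathsf S$, except on sides at the border. In the last column the vertical ports are called $\mathsf N'$ and $\mathsf S'$. A cell of *size* $j\ge1$ is written as follows:

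1. a header, giving a symbol from $\{0,1,\square\}$ and the borders that the cell touches;
2. a bracket $\langle_D$ for each port $D$;
3. $j$ repetitions of a list containing one letter $D$ for each port $D$;
4. one more letter $\mathsf E$, if the cell has that port;
5. a bracket $\rangle_D$ for each port $D$.

A word is *well-formed* if it lists at least two rows of at least two cells each, the border information is correct, and the first cell of each row has size 1. In addition, the first row must spell some $x\in\{0,1\}^*$ followed by blanks, and all other cells must be blank. This is a regular condition on the letters. It does not require the rows to have equal length.

Let $(D,\bar D)$ range over $(\mathsf E,\mathsf W)$, $(\mathsf S,\mathsf N)$ and $(\mathsf S',\mathsf N')$. We define two regular languages.

- $R_1$ consists of the single headers and the words in $\langle_D\,D^+\,\rangle_D\,\langle_{\bar D}\,\bar D^+\,\rangle_{\bar D}$.
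- $R_2$ consists of the single headers, the single brackets and the words $D\bar D$.

Let $\mathit{Pre}$ be the set of well-formed data words in which, for $j=1,2$, every class of layer $j$ spells a prefix of a word in $R_j$. Let $\mathit{Suf}$ be the set of all data words in which every such class spells a suffix of a word in $R_j$. These are recognised by a pNDA and an sNDA, respectively. A *frame* is a word in $\mathit{Pre}\cap\mathit{Suf}$.

**Lemma 8.** *In a frame all rows have the same length, and the classes of layer 1 other than headers join exactly the facing ports of neighbouring cells.*

*Proof.* A non-empty word that is both a prefix and a suffix of words in $R_j$ lies in $R_j$. So every class of layer $j$ spells a word of $R_j$.

For each port name, opening and closing brackets alternate in the word. The classes match each closing bracket bijectively with an earlier opening one. By induction from the left, this is the one in the same cell. Every port letter lies between the brackets of its class. Hence each class of layer 1 that is not a header consists of a whole port $D$ and a whole port $\bar D$ of a later cell. The classes of layer 2 show that the two ports have equally many letters.

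By induction from the left, each port $\mathsf W$ is joined to the port $\mathsf E$ of the preceding cell. So the $j$-th cell of every row has size $j$, and vertical links join cells with the same column number in different rows.

We conclude by induction on the rows. Suppose that all south ports above row $r$ are joined to cells in the first $r$ rows. Then the north ports of row $r+1$ are joined to row $r$. The primed ports force these two rows to have equal length, and so all south ports of row $r$ are joined to row $r+1$. ∎

Conversely, every such grid is encoded by a frame that can be written down in time polynomial in its dimensions.

*Proof of Theorem 3.* Let $M_1,M_2$ be nondeterministic one-tape machines for $L_1,L_2$ whose running times are bounded by a polynomial $p$. Let $M_0$ be a deterministic polynomial-time machine that visits more than $p(|x|)$ cells on input $x$. Call a grid with input $x$ *large* if the computation of $M_0$ fits into it, with one configuration per row. All computations of $M_1$ and $M_2$ fit into a large grid.

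Consider the following properties of grids.

- $T_1$: the grid is large and an accepting computation of $M_1$ fits into it.
- $T_2$: the grid is not large, or an accepting computation of $M_2$ fits into it.

They exclude each other, and they are complementary if $L_1$ and $L_2$ are. By the usual encoding of computations, each can be expressed as the existence of a tiling by Wang tiles, where the header of a cell determines the tiles allowed in it. Since $M_0$ is deterministic, "not large" is witnessed by its computation running over the border.

A 2-NDA can guess an allowed tile for each cell, write the side colours on the ports, and check that every class of layer 1 has a single colour. All its class states can be both initial and final. By Lemma 8, we obtain languages $\mathit{Tile}_i$, recognised both by a pNDA and by an sNDA, that contain a frame exactly if its grid satisfies $T_i$.

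The complement $\overline{\mathit{Suf}}$ is recognised by a pNDA. Its base automaton chooses $j$ and marks a non-empty set of positions, the first of them with a special mark. It checks that the marked letters do not spell a suffix of a word in $R_j$. The class automaton of layer $j$ requires each class to be unmarked, or to be entirely marked and begin with the special mark. This condition is prefix-closed and forces the marked positions to form one class. Symmetrically, $\overline{\mathit{Pre}}$ is recognised by an sNDA.

Hence there are a pNDA $\mathcal D_1$ and an sNDA $\mathcal D_2$ with
$$\mathcal L(\mathcal D_1)=\overline{\mathit{Suf}}\cup(\mathit{Pre}\cap\mathit{Tile}_1),\qquad\mathcal L(\mathcal D_2)=\mathit{Suf}\cap(\overline{\mathit{Pre}}\cup\mathit{Tile}_2).$$
A word that is not a frame lies in exactly one of these languages. A frame lies in $\mathcal L(\mathcal D_i)$ iff its grid satisfies $T_i$. Finally, let $w_x$ encode a large grid of polynomial size with input $x$. ∎

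## 7 Complementation, Ambiguity and Interpolation

Every NDA language is in NP, and further layers can be added with trivial class automata. Theorems 2 and 3 therefore give the classification announced in the introduction.

**Corollary 1 (Classification).** *Fix $k$, and require each of two $k$-NDA to be prefix-closed, suffix-closed or unrestricted. If $k=1$, or both are required to be prefix-closed, or both suffix-closed, then all disjoint pairs are P-separable. In every other case this holds iff all disjoint pairs of NP sets are P-separable.*

The only separator of a language from its complement is the language itself.

**Corollary 2 (Complementation).** *If a language and its complement are recognised by two DA, two pNDA or two sNDA, then the language is in P. The same statement for a 2-pNDA and a 2-sNDA is equivalent to $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$.*

Theorem 1 also applies when no second automaton is given.

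**Corollary 3 (Bounded ambiguity).** *Let $\mathcal D$ be a DA, pNDA or sNDA with at most $m$ accepting runs on every data word, for a constant $m\ge1$. Then $\mathcal L(\mathcal D)$ is in P.*

*Proof.* Let $\mathcal D'$ simulate $m+1$ copies of $\mathcal D$, with the base automaton guessing and outputting all their moves. The base automaton also keeps a set of pairs of copies, initially empty. It may add a pair when their current moves differ, and it accepts only when all pairs have been added. Then $\mathcal D'$ is of the same kind as $\mathcal D$, and its language is empty. Take $K$ from Theorem 1 for $\mathcal D'$. By Lemma 1, it suffices to show that $\mathcal D$ accepts every word on which it has a $(K+m)$-pseudo-run $H$.

Starting from $J=\emptyset$, add positions to $J$ one at a time, as long as this increases the number of members of $H$ with domain $J$. Suppose this number reaches $m+1$. It does so with $|J|\le m$, say for members $h_0,\dots,h_m$. By Lemma 2, the product of the $H|h_l$ gives a $K$-pseudo-run of $\mathcal D'$, in which the pairs are added at fixed positions of $J$. This is impossible.

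So the process stops with $|J|<m$. Then a member $h$ with domain $J$ has exactly one extension to each further position. Since $h$ extends to any two positions simultaneously, these extensions satisfy all constraints. They form an accepting run. ∎

We finally return to the temporal logics BD-LTL [11] and ND-LTL$^\pm$ [9].

**Corollary 4 (Interpolation).** *Let $\varphi_1,\varphi_2$ be BD-LTL formulae over the same attributes such that $\varphi_1\wedge\varphi_2$ has no finite model. Then there is a polynomial-time property, depending only on the data and the common propositions, that holds in all finite models of $\varphi_1$ and in no finite model of $\varphi_2$. The same is true for two ND-LTL$^-$ formulae or two ND-LTL$^+$ formulae, provided the attributes are linearly ordered and all offsets are 0.*

*Proof.* Encode each position by a block with one position per attribute. The encodings of the finite models of a BD-LTL formula form a DA language [11, proofs of Theorems 1 and 2].

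For the nested logics no encoding is needed. The base automaton guesses the truth values of all subformulae, once per layer for class formulae, and checks the Boolean and global operators. The class automaton of layer $j$ checks the class operators for attribute $j$. This condition is prefix-closed for past operators and suffix-closed for future operators.

In either case, let each base automaton guess the propositions private to its formula. The two resulting languages are disjoint, and Theorem 2 applies. ∎

## A From Viable Schemes to Runs

*Proof of Lemma 6.* Let $\alpha_j$ and $\beta_j$ be an up-cycle and a down-cycle of component $j$. Let $(z^\circ,X^\circ,Y^\circ)$ be a non-negative integer solution of the homogeneous system that is positive at all free unknowns. Scale it so that the following hold.

- For each edge $e$ of $G_j$, the number $z^\circ_e$ exceeds the total number of occurrences of $e$ in $\alpha_j$ and $\beta_j$.
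- The vectors $X_j^\circ+\delta(\alpha_j)$ and $Y_j^\circ-\delta(\beta_j)$ are at least 1 on every colour not stored in component $j$.

The second condition follows from (P3) where the boundary vector is finite, and from scaling where it is $\omega$.

Subtracting the occurrences in $\alpha_j$ and $\beta_j$ from $z^\circ$ leaves a circulation that is positive on all edges of $G_j$. By Euler's theorem, it is realised by a cycle $\kappa_j$ at the entry.

Adding a large multiple of the homogeneous solution to an integer solution gives a non-negative integer solution $(z,X,Y)$ with all $z_e\ge1$. Again by Euler's theorem, $z$ is realised in $G_j$ by a path $\pi_j$ from the entry to the exit.

For $M\in\mathbb N$, the path
$$\alpha_j^M\,\kappa_j^M\,\pi_j\,\beta_j^M$$
takes the vector $X_j+MX_j^\circ$ to $Y_j+MY_j^\circ$. Joined by the bridges, these paths form a non-empty path through the scheme that leads from 0 to 0. It remains to show that no coordinate becomes negative when $M$ is large.

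A stored colour $c$ always has the value $\mathrm{val}_c$ of the current vertex, which is non-negative.

An unstored colour $c$ has value at least $M$ after $\alpha_j^M$ and before $\beta_j^M$. During the repetitions of a fixed cycle, a coordinate stays within a constant of the interval between its first and last value. So $c$ has value at least $M-O(1)$ throughout $\kappa_j^M\pi_j$.

If $x_j(c)=\omega$, then $c$ has value at least $M$ before $\alpha_j^M$, and the same estimate holds during $\alpha_j^M$. If $x_j(c)$ is finite, then $\alpha_j$ keeps $c$ non-negative when started at $x_j(c)$, and it increases $c$. So its repetitions keep $c$ non-negative as well. The argument for $\beta_j^M$ is symmetric.

The image of this path in $G_{\mathcal D}$ is balanced. ∎
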